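# Polylogarithmic Guarantees for Adaptive Seed Selection under Linear Thresholds: Undirected Graphs with Degree Costs, and Damped Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection (AMCSS) buys seeds round by round, observing each cascade, until η of the n users are active. Practical solvers choose seeds greedily and are run under both the independent cascade and the linear threshold (LT) model. Their analyses rely on adaptive submodularity, which LT lacks.

We prove guarantees against the optimal adaptive policy under LT without this property, for greedy selection of one seed per round. First, on every undirected graph with weights 1/degree and costs proportional to 1 + degree, greedy activates (1−ε)η users at expected cost $O(\varepsilon^{-2}\log(2/\varepsilon)\log^3 n)$ times the optimum for η. The factor is $O(\log n)$ for constant ε and η = Ω(n). Second, on every directed graph whose incoming weights sum to at most a constant γ < 1 at each node, greedy reaches the full target η within a polylogarithmic factor of the optimum, for arbitrary costs. The exponent depends on γ. Some restriction is necessary: on directed graphs with the weights and costs of the first result, greedy can lose a polynomial factor.

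## 1 INTRODUCTION

An advertiser who wants to reach η users can pay one user, watch the resulting cascade, and then decide whom to pay next. AMCSS asks for the policy of this kind with the least expected cost.

The leading solvers, ASTI [13] and its GPU successor GAAS [8], are greedy. They estimate truncated influence with multi-root reverse reachable sets (mRR-sets) and buy the most influence per unit cost. Under the independent cascade (IC) model, this rule is within $O(\log\eta)$ of the optimal adaptive policy [1]. The proof uses *adaptive submodularity*: no observation can increase the expected gain of a seed.

The solvers are also used under LT, where this property fails [2]. A user who has resisted many active friends is close to her threshold, so each remaining friend has become more valuable. A policy can exploit this repeatedly. Example 4.1 shows that it can then beat greedy by a polynomial factor.

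We ask when greedy can nevertheless be trusted under LT. The experiments of GAAS suggest a concrete case. They use weights 1/in-degree and costs proportional to 1 + out-degree, and two of their four networks are undirected. We show that this combination limits what any policy can gain from its observations. On an undirected graph, the influence of a node divided by its degree is the mean of a statistic of one random path. With high probability that statistic is small for all nodes at once, so no observations can uncover a much better bargain.

Our contributions are as follows.

- **Undirected graphs with degree costs.** For every ε ∈ (0, 1/2], greedy activates (1−ε)η nodes at expected cost $O(\varepsilon^{-2}\log(2/\varepsilon)\log^3 n)$ times the optimum for η. Theorem 4.8 proves this more generally for symmetric edge weights and costs comparable to weighted degrees.
- **Damped weights.** If the incoming weights of each node sum to at most γ < 1, greedy reaches η with ratio $O_\gamma((1+\ln\eta)\log^{1+\kappa}n)$, where $\kappa=\ln(1-\gamma)/\ln\gamma$. The directed graph and the costs are arbitrary (Theorem 4.9). For γ = 1/2 the ratio is $O(\log^3 n)$.
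- **Adaptive influence maximization.** With a budget of k seeds, greedy is an $O(\log n)$-approximation under LT on regular undirected graphs with weights 1/degree. It is an $O_\gamma(\log^\kappa n)$-approximation with damped weights (Corollary 4.10).

## 2 PRELIMINARIES

### 2.1 The Linear Threshold Model

An *instance* $I$ has a set $V$ of $n\ge2$ nodes and weights $p(u,v)\ge0$ for $u\ne v$. We call $p(A,v)=\sum_{u\in A}p(u,v)$ the *exposure* of $v$ to $A$, and require $p(V,v)\le1$. Each node has an independent uniform threshold in [0,1]. It becomes active when it is seeded or when its exposure to the active set reaches its threshold. In each round, a *policy* seeds one inactive node and observes all nodes that become active. Policies may be randomized.

We use the live-edge form of the model [9]. Each node $v$ independently has *parent* $u$ with probability $p(u,v)$, and has no parent with the remaining probability. The *run* of $v$, written $\mathrm{run}(v)$, starts at $v$ and follows parents until there is none or a node would repeat. Seeding $w$ activates
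$$T(w)=\{x: w\in \mathrm{run}(x)\},\qquad\text{and we write }\ \sigma(w)=\mathbb E|T(w)|.$$
The two forms give the same adaptive process. In both, an inactive node whose exposure rises from $z$ to $z'$ activates with probability $(z'-z)/(1-z)$, independently of other nodes.

**Lemma 2.1.** *Suppose a policy has produced the active set $A$. Condition on its coins, its observations, and the parents of the nodes in $A$. Then the parents of the other nodes are independent and follow the residual instance $I_A$ on $V\setminus A$, with weights*
$$p_A(u,v)=\frac{p(u,v)}{1-p(A,v)}.$$

*Proof.* Given the coins and the parents of the nodes in $A$, the observations occur exactly when no node outside $A$ has its parent in $A$. This imposes a separate condition on each such node. □

**Definition 2.2.** An instance is *symmetric* if there are numbers $d(v)>0$ with $d(v)p(u,v)=d(u)p(v,u)$ for all $u,v$. It is *γ-damped* if $p(V,v)\le\gamma$ for all $v$.

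An undirected graph with $p(u,v)=1/\deg(v)$ on its edges is symmetric, with $d(v)=\max\{1,\deg(v)\}$. Both properties pass to residual instances. For symmetry, take $d_A(v)=d(v)(1-p(A,v))$. For damping, note that $(\gamma-z)/(1-z)\le\gamma$.

We also write $I-R$ for the instance obtained by deleting a node set $R$ *without* renormalizing. This preserves both properties, with the same $d$ and γ.

### 2.2 Adaptive Minimum Cost Seed Selection

**Definition 2.3 (AMCSS).** Given an instance, costs $c(v)>0$ and an integer $1\le\eta\le n$, find a policy that activates at least η nodes in every realization and has minimum expected cost.

Let $C^*$ be the random cost of an optimal policy, and let $\mathrm{OPT}=\mathbb E C^*$. Write $K=c_{\max}/c_{\min}$. The total cost of all nodes satisfies $c(V)\le nK\,c_{\min}\le nK\cdot\mathrm{OPT}$.

### 2.3 mRR-sets and the Greedy Policy

Consider a round with active set $A$ and deficit $r=\eta-|A|$. In the instance $I_A$, define
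$$\Delta(w)=\mathbb E\min\{|T(w)|,r\},\qquad \rho=\max_w \Delta(w)/c(w).$$
A policy is *α-greedy*, for $0<\alpha\le1$, if it always seeds a node with $\Delta(w)/c(w)\ge\alpha\rho$. Note that $\Delta(w)\ge1$.

Under LT, an mRR-set [13] is the union of the runs of some random roots. If each node is a root independently with probability $1-e^{-1/r}$, the set contains $w$ with probability between $(1-1/e)\Delta(w)/r$ and $\Delta(w)/r$. By Chernoff bounds, $O(\eta\log(nK))$ fresh mRR-sets give a 1/2-greedy choice with failure probability at most $1/(n^2K)$. Over at most $n$ rounds, failures add at most OPT to the expected cost. Our guarantees are therefore attained in polynomial time.

## 3 RELATED WORK

**Minimum Cost Seed Selection.** Non-adaptive versions require the target to be met in expectation [7] or with a given probability [4, 14]. Goyal et al. [7] give a guarantee with a shortfall in coverage. Theorem 4.8 uses the same kind of relaxation, against an adaptive optimum.

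**Adaptive Seed Minimization.** Golovin and Krause [6] introduced adaptive submodularity. Tang et al. [13] introduced mRR-sets and obtained a squared logarithmic ratio. Esfandiari et al. [3] proved a single logarithmic bound, and the analysis of GAAS [8] follows their approach. Al-Thani, Cui and Nagarajan [1] proved the ratio $4(1+\ln\eta)$ for arbitrary costs. These arguments need adaptive submodularity. Lemma 4.7 adapts the cost accounting of [1], and our contribution is to establish its hypothesis under LT.

**Adaptivity under LT.** Chen et al. [2] note that LT is not adaptive submodular. They compare adaptive greedy with the best *non-adaptive* seed set. Fujii and Sakaue [5] introduce the adaptive submodularity ratio and bound it for influence maximization on bipartite graphs, where influence travels one step. Lemma 4.4 is an inequality of that type for cascades of any length. For non-adaptive seeding on undirected graphs, the influence of a node is known to be at most its degree plus one [11, 12]. We know of no earlier polylogarithmic guarantee against the adaptive optimum that is proved for either of our classes under LT.

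## 4 GUARANTEES FOR GREEDY UNDER LT

### 4.1 Overview

We first show what has to be ruled out.

**Example 4.1.** Use weights 1/in-degree and costs 1 + out-degree. For $h\ge3$, a *block* consists of:

- a complete binary tree of height $h$, with edges directed toward the root;
- $8^h$ private out-neighbors of the root, and $2^h$ of each other internal node;
- $2^{h-2}$ separate directed paths with $4^{h+1}$ nodes each.

Take $8^h$ blocks and $\eta=64^h$, so that $n\le3\cdot64^h$.

The first node of a path has influence per unit cost $2\cdot4^h$. Every node outside the paths has influence per unit cost below $4^h$. So the 1-greedy policy buys first nodes of paths, and pays $16^h/4$ just to reach η/2.

Another policy activates a tree node recursively. It seeds the node if it is a leaf. Otherwise it activates the left in-neighbor, and activates the right one only if the node is still inactive. A root takes $(3/2)^h$ seeds in expectation, so $\mathrm{OPT}\le2\cdot12^h$. Greedy thus pays at least $\frac1{12}(4/3)^h=\Omega(n^{1/15})$ times $\mathrm{OPT}+c_{\max}$.

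The analysis has three steps. Sections 4.2 and 4.3 bound the expected spread of an arbitrary policy by influences computed *before* it observes anything. Section 4.4 passes from influence to truncated influence. Section 4.5 applies these bounds to the optimal policy, started from each state of greedy.

Throughout, $n$ is the size of the original instance and $\lambda=2\log_2n+6$. We use the following fact twice. If at most $n$ nonnegative random variables satisfy $\Pr[X_i>2k]\le2^{-k}$ for all integers $k\ge0$, then
$$\mathbb E\max_i X_i\le2\sum_{k\ge0}\min\{1,n2^{-k}\}\le\lambda. \tag{1}$$

### 4.2 Symmetric Instances: Reversing Runs

The size of a cascade can be heavy-tailed, so it is a poor tool for bounding conditional influence. We replace it with a light-tailed statistic of the seed's own run.

**Lemma 4.2.** *Consider a symmetric instance, a node set $F$, and $0<\beta\le1$. Suppose that $\sigma(y)\le\tau d(y)$ for all $y\in F$, where $\tau>0$. Take any policy whose seed set $S$ always satisfies $\sum_{w\in S}d(w)\le B$. Let $N^\circ$ consist of the nodes of $F$ that are activated in a round at whose start their exposure is at most $1-\beta$. Then*
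$$\mathbb E|N^\circ|\le\lambda\tau B/\beta .$$

*Proof.* Multiply the symmetry relation along a simple path from $x$ to $w$, and sum over all such paths. This gives
$$d(x)\Pr[w\in\mathrm{run}(x)]=d(w)\Pr[x\in\mathrm{run}(w)]. \tag{2}$$
Define
$$Y_w=\sum_{x\in \mathrm{run}(w)\cap F}\frac1{d(x)} .$$
By (2), $\mathbb EY_y\le\sigma(y)/d(y)\le\tau$ for every $y\in F$.

We bound the tail of $Y_w$ for an arbitrary node $w$ by the standard restart argument behind Khas'minskii's lemma [10]. Reveal the run of $w$ one parent at a time. Stop at the first node $y$ at which the partial sum exceeds a given $a\ge0$. Then $y\in F$, and its parent is still unrevealed. The rest of the run is distributed as a fresh run of $y$, cut off if it reaches an earlier node. Its contribution, including that of $y$, therefore has conditional mean at most τ. Markov's inequality gives
$$\Pr[Y_w>a+2\tau]\le\tfrac12\Pr[Y_w>a].$$
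By (1), $\mathbb E\max_wY_w\le\lambda\tau$.

Now consider a round with history $\mathcal H$, active set $A$ and seed $w$. Apply (2) in $I_A$. With $x$ ranging over the inactive nodes of $F$ that have $d_A(x)\ge\beta d(x)$, the expected contribution of the round to $|N^\circ|$ is
$$\sum_x\Pr[w\in\mathrm{run}(x)\mid\mathcal H]
=\sum_x\frac{d_A(w)}{d_A(x)}\Pr[x\in\mathrm{run}(w)\mid\mathcal H]
\le\frac{d(w)}\beta\,\mathbb E[Y_w\mid\mathcal H].$$
Summing over rounds,
$$\mathbb E|N^\circ|\le\frac1\beta\,\mathbb E\sum_{w\in S}d(w)Y_w\le\frac B\beta\,\mathbb E\max_wY_w\le\frac{\lambda\tau B}{\beta}.\qquad\square$$

The lemma omits nodes that have resisted almost all of their neighbors. Such nodes are few. Fix $\varepsilon\in(0,1/2]$ and put $\beta=\varepsilon/12$. Call a node *worn* once it has been inactive at the start of a round with exposure greater than $1-\beta$. It remains worn if it is activated later. Let $W$ be the current number of worn nodes.

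**Lemma 4.3.** *For any instance and policy, $\mathbb EW\le(\varepsilon/4)\,\mathbb E|A|$ at termination. If every round starts with fewer than η active nodes, then $\Pr[W>\varepsilon\eta/2]\le e^{-\varepsilon\eta/4}$.*

*Proof.* Resolve each cascade by a sequence of tests. A test asks whether an active node $u$ is the parent of an inactive node $x$, and no pair is tested twice. Let $z_x$ be the total weight of the failed tests at $x$. A new test of weight $q$ succeeds with probability $q/(1-z_x)$.

Put $a=e^{-\varepsilon/4}$ and give each node the value $m_x=(1-az_x)/(1-z_x)\ge1$. Freeze this value when $x$ is seeded or when $z_x$ first exceeds $1-\beta$. If a test at $x$ succeeds before that, set $m_x=a$ and freeze it. For $z+q<1$,
$$\frac q{1-z}\,a+\frac{1-z-q}{1-z}\cdot\frac{1-a(z+q)}{1-z-q}=\frac{1-az}{1-z}.$$
For $z+q=1$ the value can only decrease. Hence $\prod_xm_x$ is a nonnegative supermartingale that starts at 1.

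A worn node has $m_x\ge(1-a)/\beta\ge e$. A value below 1 equals $a$ and belongs to an active node. Thus
$$\prod_xm_x\ge\exp(W-\varepsilon|A|/4).$$
Jensen's inequality gives the first claim. The maximal inequality for nonnegative supermartingales gives the second. □

### 4.3 Damped Instances: Charging Exposures

Exposures increase the conditional probability of a path. However, each exposure was also a chance to activate the same target earlier. With damping, this lets us show that significant exposures usually occur only close to the seed.

For $0<\gamma<1$, put
$$D=\Big\lceil\frac{3\ln n}{1-\gamma}\Big\rceil,\qquad \kappa=\frac{\ln(1-\gamma)}{\ln\gamma},\qquad \Gamma_0=4(4D)^\kappa .$$

**Lemma 4.4.** *In a γ-damped instance, the seed set $S$ and the final active set $N$ of any policy satisfy*
$$\mathbb E|N|\le\Gamma_0\,\mathbb E\sum_{w\in S}\sigma(w)+2n^{-2}.$$

*Proof.* Fix a node $v$. Let $a=\Pr[v\in N]$ and $g(w)=\Pr[w\in\mathrm{run}(v)]$. If $v$ is activated, consider the round in which this happens. Let $A$ be the active set at its start, and let $v=x_0,\dots,x_\ell$ be the run of $v$ up to that round's seed. Put
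$$z_i=p(A,x_i),\qquad \Pi=\prod_{i<\ell}(1-z_i).$$
If $v\notin N$, put $\Pi=0$.

*Step 1: Π cancels the renormalization.* Consider a round with active set $A$ and seed $w$. By Lemma 2.1, a given simple path from $v$ to $w$ that avoids $A$ is followed with probability $\prod_{i<\ell}p(x_{i+1},x_i)/(1-p(A,x_i))$. Multiplying by Π leaves its probability in the initial instance. Summing over paths and rounds gives
$$\mathbb E\,\Pi\le\mathbb E\sum_{w\in S}g(w). \tag{3}$$

*Step 2: exposures far from the seed are rare.* We claim that for all integers $i\ge0$ and $M\ge1$,
$$\mathbb E\big[z_i\,\mathbf 1\{v\in N,\ \ell\ge i+M\}\big]\le\gamma^Ma. \tag{4}$$
Condition on the run of $v$ beginning with a given path $Q=(x_0,\dots,x_i)$. This fixes only the parents of $x_0,\dots,x_{i-1}$. Let $A_j$ be the active set after $j$ rounds, and define
$$u_j=p(A_j\setminus A_{j-1},x_i)\,\mathbf 1\{v\notin A_j\}.$$
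On the event in (4), $z_i=\sum_ju_j$.

Suppose $v\notin A_j$. The event $\ell\ge i+M$ requires the run to continue from $x_i$ through $M$ new nodes. Since $I_{A_j}$ is γ-damped, this has probability at most $\gamma^M$ given the first $j$ rounds. So the left side of (4), conditioned on $Q$, is at most $\gamma^M\sum_j\mathbb E[u_j\mid Q]$.

To bound $u_j$, condition further on the first $j-1$ rounds, the next seed, and all parents except that of $x_i$. If $v\in A_{j-1}$ or the seed lies on $Q$, then $u_j=0$. Otherwise, let $A'$ be the active set that round $j$ would produce if $x_i$ had no parent, and put $q=p(A'\setminus A_{j-1},x_i)$.

With probability $q/(1-p(A_{j-1},x_i))\ge q$, the parent of $x_i$ lies in $A'\setminus A_{j-1}$. Then $v$ is activated in round $j$ and $u_j=0$. In the remaining case, $A_j=A'$ and $u_j=q$. Hence
$$\mathbb E[u_j\mid Q]\le\Pr[v\text{ is activated in round }j\mid Q].$$
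Summing over $j$, and over $Q$ weighted by its probability, proves (4).

*Step 3: Π is usually not small.* Take $M=\lceil\ln(4D)/\ln(1/\gamma)\rceil$, so that $D\gamma^M\le1/4$. Sum (4) over $i<D$ and apply Markov's inequality:
$$\Pr\Big[v\in N,\ \ell\le D,\ \sum_{i\le\ell-M}z_i>\tfrac12\Big]\le a/2 .$$
The run of $v$ has more than $D$ steps with probability at most $\gamma^D\le n^{-3}$.

So with probability at least $a/2-n^{-3}$, the node $v$ is activated and the factors of Π with $i\le\ell-M$ have product at least 1/2. There are at most $M-1$ other factors, each at least $1-\gamma$. On this event,
$$\Pi\ge\tfrac12(1-\gamma)^{M-1}\ge\tfrac12(4D)^{-\kappa}.$$
Therefore $a\le\Gamma_0\,\mathbb E\,\Pi+2n^{-3}$. Apply (3) and sum over $v$. □

### 4.4 Truncation through a Growing mRR-set

The preceding bounds involve σ, whereas greedy controls only the truncated influence Δ, which may be much smaller. We connect the two by growing a single mRR-set inside the true realization. This set is used only in the analysis.

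Fix an instance $I$ and a deficit $1\le r\le n$, with Δ and ρ as in Section 2.3. Give each node an independent exponential *rank* of mean 1. Let $R_s$ be the union of the runs of the nodes of rank at most $s$. Let $\mathcal F_s$ record those ranks and the parents of the nodes in $R_s$.

Exploring these runs reveals no other parents. Given $\mathcal F_s$, the remaining nodes therefore follow the instance $I-R_s$, where a parent in $R_s$ counts as no parent. Let $\sigma_s(y)$ be the influence of $y$ in $I-R_s$, with $\sigma_s(y)=0$ for $y\in R_s$. This quantity is nonincreasing in $s$.

**Lemma 4.5.** *Put $Z_y=\int_0^{1/r}\sigma_s(y)\,ds$. Then*
$$\mathbb E\max_y\frac{Z_y}{c(y)}\le\frac{\lambda\rho}r,\qquad
\mathbb E\int_0^{1/r}\max_y\frac{\sigma_s(y)}{c(y)}\,ds\le\frac\rho r\min\Big\{\frac nr,\ 1+\lambda\ln n\Big\}.$$

*Proof.* Each node outside $R_s$ becomes a root at rate 1, and a run that enters $R_s$ never leaves it. So $y$ joins $R_s$ at rate $\sigma_s(y)$. At any stopping time $s\le1/r$,
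$$\mathbb E\Big[\int_s^{1/r}\sigma_{s'}(y)\,ds'\ \Big|\ \mathcal F_s\Big]=\Pr[y\in R_{1/r}\setminus R_s\mid\mathcal F_s]\le\Delta(y)/r .$$
To see the inequality, note that $y$ joins only if a new root appears in its cascade in $I-R_s$. A set of $m$ nodes receives a new root with probability at most $\min\{1,m/r\}$, and this cascade is stochastically contained in $T(y)$.

Stop when the integral reaches successive multiples of $2\Delta(y)/r$. Markov's inequality gives $\Pr[Z_y>2k\Delta(y)/r]\le2^{-k}$. The first claim now follows from (1).

For the second claim, $\sigma_s(y)\le\sigma(y)\le(n/r)\Delta(y)$, which gives the term $n/r$. To get the other term, use this bound for $s\le1/n$ and the bound $\sigma_s(y)\le Z_y/s$ for $s>1/n$. □

Let π be a policy on $I$ that does not use the ranks. Let $\pi_s$ follow π but stop just before its first seed in $R_s$. No node of $R_s$ can become active before that seed. Given $\mathcal F_s$, the policy $\pi_s$ is thus a valid policy on $I-R_s$.

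**Lemma 4.6.** *Let $N$ be the final active set of π, and let $N^\circ\subseteq N$ be determined by the realization and the coins of π. Then, with $0/0=0$,*
$$\mathbb E\Big[\frac{|N^\circ|}{|N|}\big(1-e^{-|N|/r}\big)\Big]=\int_0^{1/r}\mathbb E\big[|N^\circ|\,\mathbf 1\{N\cap R_s=\emptyset\}\big]\,ds .$$
*On the event $N\cap R_s=\emptyset$, the executions of π and $\pi_s$ coincide.*

*Proof.* A node whose run meets $N$ belongs to $N$. So $N\cap R_s=\emptyset$ exactly when $N$ has no node of rank at most $s$. Given $N$ and $N^\circ$, this has probability $e^{-s|N|}$, and integration gives the identity. On this event π never seeds a node of $R_s$. □

### 4.5 The Complete Analysis

Fix $\varepsilon\in[0,1/2]$. Run an α-greedy policy for target η until at least $(1-\varepsilon)\eta$ nodes are active, and let $C$ be its cost. Regard money spent as time, so that each round occupies a half-open interval whose length is the cost of its seed. For $t<C$, let $A_t$, $r_t$ and $\rho_t$ be the values of $A$, $r$ and ρ at the start of the round in progress at time $t$. Put
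$$H=1+\ln\frac{\eta}{\max\{1,\varepsilon\eta\}} .$$

The next lemma follows the method of [1].

**Lemma 4.7.** *Suppose that for all $t,B>0$,*
$$\Pr[C>t,\ C^*\le B]\le\delta+\Gamma B\;\mathbb E\big[\mathbf 1\{C>t\}\,\rho_t/r_t\big]. \tag{5}$$
*Then $\mathbb EC\le(4\Gamma H/\alpha)\,\mathrm{OPT}+2\delta\,c(V)$.*

*Proof.* Let $X_j\le1$ be the fraction of the current deficit removed in round $j$, and let $t_j$ be the time at which that round ends. In each round except the last, $X_j$ is at most the decrease in $\ln r$. Hence $\sum_jX_j\le H$.

The time $t_j$ is known once the seed is chosen. The greedy rule therefore gives
$$\alpha\,\mathbb E\int_0^C t\,\frac{\rho_t}{r_t}\,dt\le\mathbb E\sum_jt_jX_j\le H\,\mathbb EC .$$
Put $L=2\Gamma H/\alpha$. Integrate (5) with $B=t/L$ over $0<t<c(V)$. The left side is at least $\mathbb EC-L\cdot\mathrm{OPT}$, and the right side is at most $\delta c(V)+\mathbb EC/2$. □

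**The challenger.** To verify (5), fix $t$ and $B$. On the event $C>t$, interrupt greedy at the start of the round in progress at time $t$. Condition on its history and on the parents of the nodes in $A_t$.

The *challenger* now replays the optimal policy from its beginning, on the same realization, and skips any seed that is already active. It stops when $r_t$ new nodes are active, or just before the replayed cost would exceed $B$.

This is a valid policy on $I_{A_t}$. Runs that start outside $A_t$ never enter it, and runs that start inside are known until they leave. So the challenger can compute every observation of the optimal policy from its own observations.

Let $N$ be the set of new nodes that the challenger activates. If $C^*\le B$, then $|N|\ge r_t$. If $N\ne\emptyset$, some inactive node costs at most $B$, and so
$$B\rho_t\ge1. \tag{6}$$
In particular, (5) always holds with $\Gamma=\eta$ and $\delta=0$.

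**Theorem 4.8.** *Consider a symmetric instance whose costs satisfy $d(v)\le c(v)\le\Lambda d(v)$, after scaling $d$ if necessary. Let $\varepsilon\in(0,1/2]$ and $J=\min\{\log_2^2n,\ n/(\varepsilon\eta)\}$. Every α-greedy policy reaches $(1-\varepsilon)\eta$ active nodes at expected cost*
$$O\!\left(\frac{\log(2/\varepsilon)}{\alpha}\Big(\frac{\Lambda J\log n}{\varepsilon^2}+\frac{\log(nK)}\varepsilon\Big)\right)\cdot\mathrm{OPT}.$$
*On an undirected graph with weights 1/degree and costs proportional to 1 + degree, the factor is $O(\alpha^{-1}\varepsilon^{-2}\log(2/\varepsilon)\,J\log n)$.*

*Proof.* If $\eta\le(4/\varepsilon)\ln(nK)$, apply Lemma 4.7 with $\Gamma=\eta$ and $\delta=0$. Otherwise put $\delta=e^{-\varepsilon\eta/4}$, so that $\delta c(V)\le\mathrm{OPT}$.

Let $\beta=\varepsilon/12$. Greedy followed by the challenger is a single policy, and each of its rounds starts with fewer than η active nodes. Let $\mathcal G$ be the event that it produces at most $\varepsilon\eta/2$ worn nodes. By Lemma 4.3, $\Pr[\mathcal G]\ge1-\delta$.

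Now work under the conditioning that defines the challenger, and write $A,r,\rho$ for $A_t,r_t,\rho_t$. Since $C>t$, we have $r>\varepsilon\eta$. Let $N^\circ$ be the set of nodes of $N$ that are never worn. If $\mathcal G$ holds and $C^*\le B$, then $|N|\ge r$ and $|N^\circ|\ge|N|/2$. Lemma 4.6, applied in $I_A$, gives
$$\frac{1-1/e}2\,\Pr[C^*\le B,\ \mathcal G]\le\int_0^{1/r}\mathbb E\big[|N^\circ|\,\mathbf 1\{N\cap R_s=\emptyset\}\big]\,ds. \tag{7}$$

Given $\mathcal F_s$, apply Lemma 4.2 to the stopped challenger on $I_A-R_s$. This instance is symmetric with the numbers $d_A$. Take
$$F=\{y\notin A\cup R_s:\ d_A(y)\ge\beta d(y)\}.$$
The lemma applies as follows.

- The seeds have total $d_A$-value at most $B$, because $d_A\le d\le c$.
- For $y\in F$ we have $d_A(y)\ge\beta c(y)/\Lambda$. So we may take $\tau=(\Lambda/\beta)\max_y\sigma_s(y)/c(y)$.
- Suppose $N\cap R_s=\emptyset$, and let $x\in N^\circ$ be activated in a round that starts with total active set $A'$. Then $d_{A'}(x)\ge\beta d(x)$. Hence $x\in F$, and its exposure within $I_A-R_s$ is $1-d_{A'}(x)/d_A(x)\le1-\beta$. So Lemma 4.2 counts $x$.

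The integrand in (7) is therefore at most $(\lambda\Lambda B/\beta^2)\,\mathbb E\max_y\sigma_s(y)/c(y)$. By Lemma 4.5,
$$\Pr[C^*\le B,\ \mathcal G]\le\Gamma B\rho/r,\qquad \Gamma=\frac{460\,\lambda\Lambda}{\varepsilon^2}\min\Big\{\frac n{\varepsilon\eta},\ 1+\lambda\ln n\Big\}.$$
Averaging over the conditioning gives (5). Lemma 4.7 with $H\le1+\ln(1/\varepsilon)$ proves the first claim. For the second claim, $\Lambda\le2$ and $K\le n$. □

**Theorem 4.9.** *In a γ-damped instance with $0<\gamma<1$ and arbitrary positive costs, every α-greedy policy reaches η active nodes at expected cost at most*
$$\frac{8\lambda\Gamma_0(1+\ln\eta)}\alpha\,\mathrm{OPT}=O_\gamma\big(\alpha^{-1}(1+\ln\eta)\log^{1+\kappa}n\big)\cdot\mathrm{OPT}.$$

*Proof.* Take $\varepsilon=0$ and work under the conditioning that defines the challenger. Let $S$ be its seed set. Apply Lemma 4.6 with $N^\circ=N$, and apply Lemma 4.4 to the stopped challenger on each instance $I_{A_t}-R_s$. The seeds of the stopped challenger belong to $S$, so
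$$(1-1/e)\Pr[|N|\ge r_t]\le\Gamma_0\,\mathbb E\sum_{w\in S}Z_w+\frac2{n^2r_t}\le\frac{\lambda\Gamma_0B\rho_t}{r_t}+\frac{2}{n^2r_t}.$$
The second inequality uses $c(S)\le B$ and Lemma 4.5.

If the probability on the left is positive, then (6) holds and absorbs the last term. Thus $\Pr[C^*\le B]\le2\lambda\Gamma_0B\rho_t/r_t$. Averaging gives (5) with $\Gamma=2\lambda\Gamma_0$ and $\delta=0$, and Lemma 4.7 completes the proof. □

The same lemmas apply to maximization. Let $\mathrm{OPT}_k$ be the largest expected spread of an adaptive policy that uses at most $k$ seeds.

**Corollary 4.10.** *Run an α-greedy policy with unit costs and $\eta=n$ for $k$ rounds. Its expected spread is*

- *$\Omega(\alpha/(\Lambda\log n))\cdot\mathrm{OPT}_k$ in a symmetric instance, where $\Lambda=\max d/\min d$;*
- *$\Omega(\alpha/\Gamma_0)\cdot\mathrm{OPT}_k$ in a γ-damped instance.*

*Proof.* Let $g_j$ be the expected spread after $j$ rounds. Let $\rho^{(j)}$ be the largest residual influence at that point, or 0 if every node is active. Then $\mathbb E\rho^{(j)}\le(g_{j+1}-g_j)/\alpha$. After round $j$, replay the optimal $k$-seed policy. The combined active set $A^+$ satisfies $\mathbb E|A^+|\ge\mathrm{OPT}_k$.

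In the damped case, Lemma 4.4 gives $\mathbb E|A^+|\le g_j+k\Gamma'\,\mathbb E\rho^{(j)}$ with $\Gamma'=\Gamma_0+1$.

In the symmetric case, take $\varepsilon=1/2$ and $\beta=1/24$. By Lemma 4.3, worn nodes contribute at most $\mathbb E|A^+|/8$. Apply Lemma 4.2 as in Theorem 4.8, with no nodes deleted. The other new nodes contribute at most $k\Gamma'\,\mathbb E\rho^{(j)}$, where $\Gamma'=\lambda\Lambda/\beta^2$.

In both cases,
$$\tfrac78\,\mathrm{OPT}_k\le g_j+k\Gamma'(g_{j+1}-g_j)/\alpha .$$
Averaging over $0\le j<k$ gives $\frac78\mathrm{OPT}_k\le(1+\Gamma'/\alpha)\,g_k$. □

**Discussion.** The guarantees concern one seed per round, chosen from valid estimates in the renormalized residual instance. For weights 1/in-degree, renormalization means recomputing in-degrees after active nodes are removed. We do not analyze larger batches, or the reuse of mRR-sets across rounds in GAAS.

Theorem 4.8 does not bound the cost of the last εη nodes. With unit costs, its ratio grows with the ratio of the largest to the smallest degree. Theorem 4.9 has neither restriction, but its exponent κ diverges as γ approaches 1. Example 4.1 shows that no polylogarithmic bound holds at γ = 1. We do not claim that the logarithmic exponents are tight.

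## 5 CONCLUSION

Under LT, observations can make seeds more valuable, and greedy can be polynomially worse than the optimal adaptive policy. We identified two conditions that prevent this. On undirected graphs with weights 1/degree and degree costs, greedy is within a polylogarithmic factor of the optimum up to an arbitrarily small constant shortfall. With incoming weights bounded away from one, it is within a polylogarithmic factor for the exact target and arbitrary costs. It remains open whether undirected graphs admit such a guarantee for the exact target or for arbitrary costs.
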